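# Same Expected Motion, Opposite Outcomes: Information in Stochastic Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exponential fictitious play can be run with knowledge of the opponent's actions, or from realised payoffs alone. The two versions have the same expected motion and the same decreasing step size. Hopkins (1999) conjectured that they differ only in their dispersion around a common path. This paper constructs a finite symmetric two-player game in which they reach opposite outcomes with probability one, from all initial conditions and for every sufficiently large precision of choice. A side payment that leaves the expected motion unchanged also reverses the outcome of the payoff-based version. The game is large and non-generic, and the results are asymptotic.

*Journal of Economic Literature* classification numbers: C72, D83.

Keywords: Games, Fictitious Play, Hypothetical Reinforcement, Stochastic Approximation.

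## 1 Introduction

Can it matter in the long run whether players see what their opponents do? A player who observes the opponent's action can credit each of her strategies with the payoff it would have earned. This is hypothetical reinforcement. A player who sees only her own payoff can instead divide it by the probability of the action she took, as Fudenberg and Levine (1998, Ch. 4) propose. Hopkins (1999, Proposition 17) shows that these two forms of stochastic fictitious play have the same associated ordinary differential equation (ODE). They also run at the same speed. In his Section 7 he conjectures that information therefore does no more than change the variance of sample paths about the solution of the ODE.

Much of the theory supports this view. Limit sets of stochastic approximations are chain recurrent for the ODE (Benaïm, 1996), and unstable equilibria are avoided under any suitably rich noise (Pemantle, 1990; Raimond and Tarrès, 2023). For nondegenerate urn processes with a Morse–Smale ODE, the possible limits are its stable equilibria and cycles (Benaïm and Hirsch, 1995). Convergence in zero sum and partnership games has been obtained from the ODE both with observation of actions (Hofbauer and Sandholm, 2002; Hofbauer and Hopkins, 2005) and without it (Leslie and Collins, 2005).

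Some qualifications are known. Noise affects the relative likelihood of different attractors. The size of the step relative to the drift can decide whether a point is attainable (Pemantle, 1991; Hopkins and Posch, 2005). When randomness is persistent, its form can determine which equilibrium is selected (Bergin and Lipman, 1996). But I know of no earlier example of two learning processes with the same ODE and the same step size $1/n$ that are certain to part company wherever they start.

This paper gives one. In the game constructed here, each player decides, among other things, whether to make a gift to the other. With hypothetical reinforcement, the probability of giving eventually stays close to zero. Without it, the probability eventually stays close to one. Both statements hold almost surely, for all initial propensities and all sufficiently large precisions of choice. So the identity of the two ODE's cannot be improved, for general games, even to the claim that the two limit sets meet with positive probability.

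The game makes the learners run a statistical test on their own noise. One part of it is a clock with ever longer phases. Once in each cycle, two variables are reduced to the level of the noise and then amplified, which in effect tosses two coins. With hypothetical reinforcement the coins are asymptotically independent. Without it they are correlated, because a player who relies on realised payoffs has noisier estimates of riskier strategies. A single toss proves nothing. However, the results of all tosses are added up in the ratio of two quantities that tend to zero, where the limit set of the ODE cannot record them. The law of large numbers then decides the outcome.

Some components are borrowed. The clock is a version of the heteroclinic cycle of May and Leonard (1975) and Guckenheimer and Holmes (1988), whose geometrically growing phases are studied by Gaunersdorfer (1992). The amplification of small noise into a random sign is familiar from Berglund and Gentz (2002) and Bakhtin (2011). The new step is to accumulate such signs, within a fixed finite game, so that a difference in covariance becomes a difference in almost sure behaviour.

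Section 2 sets out the two models and Section 3 the necessary stochastic approximation. Section 4 gives the game and the main result. Section 5 analyses the motion that the models share, and Section 6 the point at which they differ. Section 7 completes the proof. Section 8 concludes.

## 2 Two Ways of Using Information

Players A and B repeatedly play a symmetric game with a set $\mathcal S$ of $N$ strategies. The payoff to $\sigma$ against $\tau$ is $a(\sigma,\tau)$, and $A$ is the payoff matrix. In period $n\ge1$ player A has propensities $q^A_n\in\mathbb R^{\mathcal S}$ and chooses $\sigma_n$ with probabilities

$$x_n(\sigma)=\frac{\exp(\beta q^A_n(\sigma)/n)}{\sum_{\sigma'}\exp(\beta q^A_n(\sigma')/n)}. \tag{1}$$

Here $\beta>0$ is the precision of choice. Player B independently chooses $\tau_n$ from the analogous distribution $y_n$. Initial propensities are arbitrary and may differ between the players.

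With hypothetical reinforcement, every propensity is updated:

$$q^A_{n+1}(\sigma)=q^A_n(\sigma)+a(\sigma,\tau_n). \tag{H}$$

The payoff-based rule is

$$q^A_{n+1}(\sigma)=q^A_n(\sigma)+\mathbf 1\{\sigma=\sigma_n\}\frac{a(\sigma_n,\tau_n)}{x_n(\sigma_n)}. \tag{P}$$

These are equations (31), (4) and (32) of Hopkins (1999). Both players use the same rule.

Put $U_n=\beta q_n^A/n$, $V_n=\beta q^B_n/n$ and $L_n=(U_n,V_n)$. Under either rule,

$$L_{n+1}=L_n+\gamma_n\big(h(L_n)+\xi_{n+1}\big),\qquad \gamma_n=\frac1{n+1},\qquad h(U,V)=(\beta Ay-U,\ \beta Ax-V). \tag{2}$$

The noise $\xi_{n+1}$ has mean zero given the history $\mathcal F_n$ at the start of period $n$. The function $h$ is smooth and globally Lipschitz. Only the distribution of the noise depends on the rule.

## 3 Stochastic Approximation

Time will be measured by $t=\log n$. Write

$$\varepsilon(t)=te^{-t/2}.$$

Constants, including those in $O(\cdot)$, may depend on the game, on $\beta$ and on the sample path. Differential relations hold for almost every sufficiently large $t$. Since (P) divides by probabilities, boundedness needs a proof.

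**Proposition 1** *In any finite symmetric game and under either rule, with probability one $L_n$ is bounded and there is a Lipschitz path $L(t)$ such that*

$$L(\log n)=L_n+O(\varepsilon(\log n)),\qquad \dot L=h(L)+O(\varepsilon). \tag{3}$$

**Proof:** Use the maximum norm. The expected absolute increment of each propensity is at most $\max|a|$, so $E\|L_n\|\le C$ for all $n$. Fix $K>\beta\max|a|$. If $\|L_n\|\le K$, then for $m>n$,

$$\|L_m\|\le K+\frac1m\Big\|\sum_{n\le k<m}\xi_{k+1}\Big\|.$$

Until the norm first exceeds $K+1$, the noise is bounded by a constant depending on $K$. By Azuma's inequality, the probability that this first happens in period $m$ is at most $4Ne^{-c_Km}$, with $c_K>0$. Summing over $m>n$ and letting $n\to\infty$ shows that $L_n$ is unbounded with probability at most $C/K$. But $K$ is arbitrary.

Let $M_n=\sum_{m\ge n}\gamma_m\xi_{m+1}$. Azuma's inequality and the Borel–Cantelli lemma, applied to the process stopped on leaving a large ball, give $M_n=O(n^{-1/2}\log n)$ almost surely. The sequence $L_n+M_n$ has increments $\gamma_nh(L_n)$. Its linear interpolation at the times $\log n$ satisfies (3). ∎

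In particular, if the ODE has a globally asymptotically stable rest point, both rules converge to it. They also avoid the same rest points.

**Proposition 2** *Suppose all payoffs are positive. If $h(L^*)=0$ and $Dh(L^*)$ has an eigenvalue with positive real part, then under either rule $\Pr\{L_n\to L^*\}=0$.*

**Proof:** Theorem 2.2.4 of Raimond and Tarrès (2023) gives this conclusion for a recursion (2) with $h$ of class $C^2$, provided two conditions hold on the event of convergence. The noise must be bounded, which is clear here. The conditional second moment of its component in the unstable subspace must also have a positive lower limit. By continuity it is enough to check this at $L^*$.

Let $(\phi,\phi')\ne0$ belong to the left unstable subspace. The vectors $(\mathbf 1,0)$ and $(0,\mathbf 1)$ are right eigenvectors with eigenvalue $-1$, so $\phi$ and $\phi'$ each sum to zero. Under (P), the variable

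$$\phi(\sigma)a(\sigma,\tau)/x(\sigma)+\phi'(\tau)a(\tau,\sigma)/y(\tau)$$

therefore takes both signs and has positive variance. Under (H), the corresponding variable is constant only if $\phi A$ and $\phi'A$ are constant vectors. This would imply $(\phi,\phi')Dh=-(\phi,\phi')$, which is impossible. ∎

Two elementary estimates will be used repeatedly.

**Lemma 1** *(a) If $v\ge0$ and $\dot v\le-cv+O(\varepsilon)$ on $[t_0,t_1]$, where $c>1/2$, then $v(t)\le v(t_0)e^{-c(t-t_0)}+O(\varepsilon(t))$ there.*

*(b) Let $\dot z=-z+\alpha(t)\tanh z+O(\varepsilon)$, with $\alpha\ge0.9$ on $[t_0,t_1)$, where $t_1\le\infty$. If $t_0$ is large enough and $|z(t_0)|\ge t_0\varepsilon(t_0)$, then on this interval $z$ keeps its sign, and $\varepsilon/|z|$ is integrable and at most $1/t_0$.*

**Proof:** Part (a) is variation of constants. For (b), take $z(t_0)>0$ and put $\underline z(t)=t_0\varepsilon(t_0)e^{-(t-t_0)/4}$. For large $t_0$ we have $\varepsilon/\underline z\le t_0^{-1}e^{-(t-t_0)/12}$. Where $z$ is near $\underline z$, we have $\dot z/z\ge-0.1-o(1)>-1/4$. So $z$ cannot fall below $\underline z$. ∎

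## 4 A Game in which Information Decides the Outcome

A strategy consists of 19 binary decisions, so that $\mathcal S=\{-1,1\}^{19}$. Write $\sigma_d$ for a player's own choice in decision $d$ and $\tau_d$ for her opponent's. Table 1 names the decisions and attaches to each a function $F_d$ of the opponent's strategy. The index $k$ runs over $1,2,3$ modulo 3, and $S_k=\tau_{w_k}\tau_{w'_k}$.

| Role | Decision $d$ | $F_d(\tau)$ |
|---|---|---|
| regulator | $e$ | $\tau_f$ |
| regulator | $f$ | $\tanh(1)-\tau_e$ |
| lottery | $\ell$ | $0$ |
| clock | $w_k,\ w_k'$ | $\tau_f\tau_{w_k}\left(\frac{301}{300}-2S_{k+1}\right)$ |
| coins | $z_i$, $i=1,2$ | $\tau_f\tau_{z_i}(2-200S_1)$ |
| counters | $c_\pm,\ c'_\pm$ | $\tau_f\tau_{c_\pm}\left(0.95\pm S_2S_3(\tau_{z_1}\tau_{z_2}-0.02)\right)$ |
| readers | $r_k$ | $\tau_f\left(\tau_{r_k}(2-200S_k)+\tau_{c_+}\tau_{c'_+}-\tau_{c_-}\tau_{c'_-}\right)$ |
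| gift | $g$ | $\tau_{r_1}+\tau_{r_2}+\tau_{r_3}$ |

Table 1: The nineteen decisions

For $\kappa\in\{0,1\}$, the game $\Gamma_\kappa$ has payoffs

$$a(\sigma,\tau)=a_0(\sigma,\tau)+10^{-7}\sum_d\sigma_dF_d(\tau),\qquad a_0(\sigma,\tau)=4+\tau_g+\tau_\ell(\kappa+\sigma_{z_1}\sigma_{z_2}). \tag{4}$$

As $\sum_d|F_d|<1100$, we have $|a-a_0|<1.1\times10^{-4}$, and all payoffs are positive. Say that a player *gives* if $\sigma_g=1$. In $\Gamma_1$, a player whose two coin decisions agree is exposed to a lottery decided by her opponent. The games $\Gamma_0$ and $\Gamma_1$ differ only by the payment $\tau_\ell$, which the recipient cannot influence.

**Proposition 3** *Let $\beta\ge10^{10}$, put $b=10^{-7}\beta$, and take any initial propensities. With probability one, the following hold for both players in all sufficiently late periods.*

*(a) In $\Gamma_1$ under (H), the probability of giving is at most $e^{-b}$, and the expected payoff is within $10^{-3}$ of $3$.*

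*(b) In $\Gamma_1$ under (P), the probability of giving is at least $1-e^{-b}$, and the expected payoff is within $10^{-3}$ of $5$.*

*(c) In $\Gamma_0$, the conclusion of (a) holds under both rules.*

The proof occupies Sections 5 to 7. The size of the bound on $\beta$ is a matter of units, since multiplying payoffs by a constant lowers it to any desired positive number. Nor is it essential that information hurts. Replacing $F_g$ by $-F_g$ exchanges the two outcomes.

Parts (b) and (c) show that the separation does not rest on degenerate noise. Disregard the common level of each player's propensities, which does not affect choice. Then rule (P) has the same ODE and step size in the two games. By the argument for Proposition 2, its noise covariance is positive definite at every state in both. Yet the two limit sets are almost surely disjoint.

## 5 The Common Motion

Everything in this section applies to both rules and both games. For a set $I$ of decisions let $\sigma_I=\prod_{d\in I}\sigma_d$. These functions are an orthonormal basis for the inner product $\langle\cdot,\cdot\rangle$ given by the uniform distribution on $\mathcal S$. Write

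$$U=\sum_Iu_I\sigma_I,\qquad V=\sum_Iv_I\sigma_I,\qquad \bar u_I=\tfrac12(u_I+v_I).$$

Call $u_d$ the *score* of decision $d$. If $u_I=0$ whenever $|I|\ge2$, then A's decisions are independent, with means $\tanh u_d$.

The regulator is what allows one game to serve for all large $\beta$. Define $\rho,\rho'$ by

$$\rho=b\tanh\rho',\qquad \rho'=b(\tanh1-\tanh\rho). \tag{5}$$

By monotonicity there is a unique solution, and $0<\rho<1$. Since $b\ge1000$ and $0.4(1-\rho)\le\rho'/b\le2/b^2$, we have $\rho>1-10^{-5}$.

Let $\psi(s)=\operatorname{artanh}(\sqrt s)/\sqrt s=1+s/3+s^2/5+\cdots$. Define $\theta$, $s_*$ and $R$ by

$$\theta=\tfrac{301}{300}\rho-1,\qquad\psi(s_*)=1+\theta,\qquad R\theta=2\rho s_*-\theta.$$

The series for $\psi$ gives

$$0.00332<\theta<1/300,\qquad 0.0099<s_*<0.01,\qquad4.9<R<5.1. \tag{6}$$

Let $\mathcal M$ be the affine set of states with the following properties:

- $U=V$;
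- $u_\ell=0$, and $u_I=0$ for $|I|\ge2$;
- each primed score equals its unprimed partner;
- $(u_e,u_f)=(\rho,\rho')$.

The vector field $h$ is tangent to $\mathcal M$. Along the path $L(t)$, use the name of a decision for its average score, so that $z_1(t)=\bar u_{z_1}(t)$, for example. Put

$$s_k=\tanh^2w_k,\qquad\alpha_k=2\rho(1-100s_k),$$

$$p=s_2s_3(\tanh z_1\tanh z_2-0.02),\qquad D=\rho(\tanh^2c_+-\tanh^2c_-).$$

**Proposition 4** *With probability one, $L(t)$ is within $O(\varepsilon)$ of $\mathcal M$, $\limsup s_k\le s_*$ for each $k$, and*

$$\dot w_k=-w_k+\rho\left(\tfrac{301}{300}-2s_{k+1}\right)\tanh w_k+O(\varepsilon), \tag{7}$$

$$\dot z_i=-z_i+\alpha_1\tanh z_i+O(\varepsilon), \tag{8}$$

$$\dot c_\pm=-c_\pm+\rho(0.95\pm p)\tanh c_\pm+O(\varepsilon), \tag{9}$$

$$\dot r_k=-r_k+\alpha_k\tanh r_k+D+O(\varepsilon), \tag{10}$$

$$\dot g=-g+b\sum_k\tanh r_k+O(\varepsilon). \tag{11}$$

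**Proof:** In the Appendix. ∎

Each group of equations depends only on itself and on those above it. Let $s^{(k)}$ be the point at which $s_k=s_*$ and the other two coordinates vanish. Under (7) without its error term, this point is a saddle. There $|w_{k+1}|$ grows at rate $\theta$ and $|w_{k-1}|$ decays at rate $R\theta$.

**Proposition 5** *With probability one, $w(t)$ is within $O(\varepsilon)$ of a solution of (7) without the error term. For this solution there are times $t_j\uparrow\infty$ such that:*

*(a) $t_{j+1}/t_j\to R$, and $s_j(t_j)$ is bounded away from zero.*

*(b) For every $\zeta>0$ there is a $K$ such that, for all large $j$, $\|s(t)-s^{(j)}\|<\zeta$ on $[t_j+K,t_{j+1}-K]$ and $s_{j+1}(t)<\zeta$ on $[t_{j-1}+K,t_{j+1}-K]$.*

*(c) On $[t_{3j-1},t_{3j+2}]$ we have $s_2s_3=O(e^{-\theta|t-t_{3j}|})$, uniformly in $j$. The integral of $s_2s_3$ over this interval tends to a limit $J_0>0$.*

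**Proof:** In the Appendix. ∎

From now on $s$ refers to this exact solution, which changes (8)–(10) only by $O(\varepsilon)$. Call $[t_j,t_{j+1}]$ a *phase $k$* if $j\equiv k$ modulo 3. Away from the ends of the phases, $\alpha_k$ is below $0.1$ in phase $k$ and close to $2$ in the other two. So the coins are erased in phase 1 and tossed as it ends. They are passed to the counters, through $p$, as phase 2 gives way to phase 3.

## 6 The Role of Information

We need to follow a score while it is as small as the noise. Let $\mathcal E$ be one of the sets $\{z_1,z_2\}$, $\{c_+\}$ and $\{c_-\}$. Let $\mathcal M_{\mathcal E}$ be the subset of $\mathcal M$ on which the scores in $\mathcal E$ vanish. The field $h$ is tangent to it as well. For $d\in\mathcal E$ write $F_d=\tau_dk_d$. The function $k_d$ does not involve the decisions in $\mathcal E$, and $k_{z_1}=k_{z_2}$.

Suppose the process is started in period $\nu$ at a given state $L_\nu$ and run until period

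$$\nu'=\lceil\nu(\log\nu)^{2/\theta}\rceil.$$

Define the *forecast* $\hat L_n$ by (2) without noise, starting from the point of $\mathcal M_{\mathcal E}$ nearest to $L_\nu$. Let $\hat x_n$ be the mixed strategy that both players use in the forecast. Set

$$\hat\alpha_n=bE_{\hat x_n}[k_d],\qquad\Pi_n=\prod_{\nu\le m<n}\big(1+\gamma_m(\hat\alpha_m-1)\big),\qquad\omega_n=\frac{1}{\sqrt n\,\Pi_n}.$$

The weight $\omega_n$ measures the influence of noise arriving around period $n$. It satisfies

$$\log\omega_{n+1}-\log\omega_n=\gamma_n(\tfrac12-\hat\alpha_n)+O(n^{-2}). \tag{12}$$

The symbol $\tilde O$ denotes a bound up to a fixed power of $\log\nu$.

**Lemma 2** *Take a sequence of starting periods $\nu\to\infty$ and bounded nonrandom starting states, whose distance $\delta_\nu$ from $\mathcal M_{\mathcal E}$ is $\tilde O(\nu^{-1/2})$. Then for $d\in\mathcal E$ one can write*

$$\bar u_{d,\nu'}/\Pi_{\nu'}=Y_d+\Sigma_dG_d,$$

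*where $Y_d$ and $\Sigma_d$ are nonrandom and, for constants $c,C>0$,*

$$\Sigma_d\ge c\max_{\nu\le n\le\nu'/2}\omega_n,\qquad|Y_d|\le C\sqrt\nu\,\delta_\nu\Big(\omega_\nu+\sum_{\nu\le n<\nu'}\gamma_n\sqrt{\nu/n}\;\omega_n\Big). \tag{13}$$

*Every subsequence has a further subsequence along which $(G_d)_{d\in\mathcal E}$ converges in law to a centred normal vector with unit variances. For the coins, the limiting correlation is at least $0.07$ in $\Gamma_1$ under (P). In the other three cases its absolute value is at most $0.001$.*

**Proof:** In the Appendix. ∎

The tosses can be marked by stopping times. Put $\nu_0'=3$. After period $\nu'_{j-1}$, wait until $|\bar u_{w_2,n}|\le(\log n)^{-2}$. Let $\nu_j$ be the first later period in which $|\bar u_{w_2,n}|\ge(\log n)^{-1}$, and define $\nu_j'$ from $\nu_j$ as above.

By Proposition 5, up to an error $O(\varepsilon)$, $|w_2|$ is bounded away from zero in phase 2, falls exponentially in phase 3, and rises in phase 1 at a rate approaching $\theta$. So all these times are finite, and eventually exactly one $\nu_j$ falls in each cycle, near the end of phase 1. Renumber the $t_j$ so that this phase ends at $T_j=t_{3j-1}$. Between $\log\nu_j$ and $T_j$, $|w_2|$ rises from about $1/T_j$ to order one. Hence

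$$T_j-\log\nu_j\sim\theta^{-1}\log T_j,\qquad\log\nu'_j-T_j\sim\theta^{-1}\log T_j. \tag{14}$$

Call toss $j$ *clear* if, in period $n=\nu_j'$, both average coin scores have absolute value at least $2n^{-1/2}\log^2n$. Let $\chi_j$ be the sign of their product if the toss is clear, and zero otherwise.

**Proposition 6** *With probability one, $\Pr\{\chi_j=0\mid\mathcal F_{\nu_j}\}\to0$. In $\Gamma_1$ under (P), $\liminf E[\chi_j\mid\mathcal F_{\nu_j}]\ge0.04$. In the other three cases, $\limsup E[\chi_j\mid\mathcal F_{\nu_j}]\le0.001$.*

**Proof:** Fix a path on which Propositions 1, 4 and 5 hold, and drop the index $j$. By time $\log\nu$, the inequality $0\le\alpha_1\le0.1$ has held for a time of at least $0.79T$. Lemma 1(a), with $c=0.9$, shows that both coin scores are then $O(\varepsilon)$. Thus $\sqrt\nu\,\delta_\nu=O(T)$. By the strong Markov property, Lemma 2 describes the conditional law given $\mathcal F_\nu$.

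By (3) and Gronwall's inequality, the forecast is within $o(1)$ of the actual path up to period $\nu'$. So for some fixed $K$ we have $\hat\alpha_n\le0.1$ when $\log n\le T-K$, and $\hat\alpha_n\ge0.9$ when $\log n\ge T+K$. Let $\omega_*$ be the weight of period $\lceil e^T\rceil$. From (12),

$$\omega_n\le C\omega_*e^{-0.4|\log n-T|}.$$

As $0.4/\theta>120$, (13) and (14) give

$$\Sigma_d\ge c\,\omega_*,\qquad Y_d=O\big(T\omega_*e^{-0.4(T-\log\nu)}\big)=o(\omega_*),\qquad(\log\nu')^2\omega_{\nu'}=o(\omega_*).$$

So both $Y_d$ and the threshold for a clear toss, divided by $\Pi_{\nu'}$, are $o(\Sigma_d)$. With conditional probability tending to one, the toss is therefore clear and $\chi_j$ is the sign of $G_{z_1}G_{z_2}$. For centred normal variables with correlation $\varrho$, the expected sign of the product is $(2/\pi)\arcsin\varrho$. The result follows from Lemma 2. ∎

## 7 From a Biased Coin to a Certain Outcome

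Let $J(t)$ be the integral of $p$ from some fixed large time up to $t$. Although the phases grow geometrically, each toss has asymptotically the same weight in $J$.

**Proposition 7** *With probability one, $J(t)\to+\infty$ in $\Gamma_1$ under (P), and $J(t)\to-\infty$ in the other three cases.*

**Proof:** Let $z_*$ be the positive root of $z=2\rho\tanh z$. Then $z_*>1.9$, so $\tanh^2z_*>0.9$.

Suppose toss $j$ is clear, with $j$ large, and put $t'=\log\nu'_j$. On $[t',2t_{3j}]$ we have $\alpha_1=2\rho+o(1)$ uniformly. By Lemma 1(b), each coin score keeps its sign on this interval and

$$\frac d{dt}\log|z_i|=-1+2\rho\frac{\tanh z_i}{z_i}+o(1).$$

The right side exceeds $1/2$ while $|z_i|\le1$. As $|z_i(t')|\ge e^{-t'/2}$, we have $|z_i|\ge1$ by time $2t'$. Hence $|z_i|=z_*+o(1)$ uniformly on $[3t',2t_{3j}]$. Since $t_{3j}\sim Rt'$, Proposition 5(c) gives

$$J(T_{j+1})-J(T_j)=J_0\big(\chi_j\tanh^2z_*-0.02\big)+o(1).$$

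Whether or not the toss is clear, the integral of $|p|$ over a cycle is bounded.

The variable $\chi_j$ is $\mathcal F_{\nu_{j+1}}$-measurable. Apply the strong law for bounded martingale differences to $\chi_j$ and to $\mathbf 1\{\chi_j=0\}$, and use Proposition 6. Unclear tosses have limiting frequency zero. In $\Gamma_1$ under (P), the average increment of $J$ per cycle has lower limit at least $J_0(0.036-0.02)>0$. In the other cases it has upper limit at most $J_0(0.001-0.02)<0$. ∎

The counters tend to zero, but slowly enough to preserve this total.

**Proposition 8** *With probability one, $\log|c_\pm(t)|=-(1-0.95\rho)t\pm\rho J(t)+O(1)$ for large $t$.*

**Proof:** Eventually the coefficient $\rho(0.95\pm p)$ lies in $[0.94,0.96]$. So both counters decay exponentially.

Fix a counter $d$. Let $\mathcal B$ be the event that $|\bar u_{d,n}|\le2n^{-1/2}\log^2n$ for all large $n$. Take deterministic periods with $n_1=3$ and $n_{j+1}=n_j'$. On $\mathcal B$, Lemma 2 applies to the starting states $L_{n_j}$, with $\hat\alpha_n\ge0.9$. By (12) and (13),

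$$(\log n_{j+1})^2\omega_{n_{j+1}}=o(\omega_{n_j})=o(\Sigma_d).$$

For the bound defining $\mathcal B$ to hold in period $n_{j+1}$, the variable $G_d$ must therefore fall in a predetermined interval of length $o(1)$. The conditional probability of this tends to zero, since convergence of distribution functions to the normal one is uniform. Lévy's conditional Borel–Cantelli lemma shows that, almost surely on $\mathcal B$, the bound fails infinitely often. Thus $\Pr(\mathcal B)=0$.

It follows that $|c_\pm(t_0)|\ge t_0\varepsilon(t_0)$ for arbitrarily large $t_0$. Lemma 1(b) applies with $t_1=\infty$. Divide (9) by $c_\pm$ and integrate. Both $\varepsilon/|c_\pm|$ and $1-(\tanh c_\pm)/c_\pm$ are integrable, which gives the result. ∎

**Proof of Proposition 3:** Suppose $J\to+\infty$. By Proposition 8, $c_-/c_+\to0$. Since $1-0.95\rho<0.06$, eventually $D\ge e^{-t/8}$. Then

$$\dot r_k\ge-r_k+\alpha_k\tanh r_k+\tfrac12e^{-t/8}.$$

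First, every reader becomes positive. A late phase $k$ contains an interval $[0.21t,t]$ on which $0\le\alpha_k\le0.1$. If $r_k\le0$ throughout this interval, then $\dot r_k\ge-0.9r_k+\frac12e^{-t/8}$ there. This gives $r_k(t)\ge-Ce^{-0.7t}+ce^{-t/8}>0$, a contradiction. Once positive, $r_k$ stays positive, and then $r_k\ge ce^{-t/8}$ for all large $t$.

Second, some reader is always large. By Proposition 5(a) and (b), for each large $t$ there is a $k$ with $\alpha_k\ge1.9$ throughout $[t/2,t]$. On this interval $\dot r_k\ge0.4r_k$ whenever $r_k\le1$. As $r_k(t/2)\ge ce^{-t/16}$, it follows that $r_k(t)\ge1$.

So eventually $\sum_k\tanh r_k\ge\tanh1>3/4$, and (11) gives $\liminf g\ge3b/4$. Each player's probability of not giving is $(1-\tanh g)/2+O(\varepsilon)$, which is eventually below $e^{-b}$.

If $J\to-\infty$, the same argument applies to $-D$, $-r_k$ and $-g$. Proposition 7 says which case occurs. The claims about payoffs follow from (4), because $E_{y_n}[\tau_\ell]\to0$, $E_{x_n}[\sigma_\ell]\to0$ and $|a-a_0|<1.1\times10^{-4}$. ∎

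## 8 Conclusions

Hypothetical reinforcement leaves both the expected motion and the step size of exponential fictitious play unchanged. The noise that it does change dies away. It can nonetheless determine the outcome with probability one. Any theorem asserting that the two models behave alike in the long run must therefore restrict the game, for instance by requiring a globally stable rest point.

The example has limits. It uses $2^{19}$ strategies and relies on exact symmetries in the payoffs, such as the equal decay rates of the two counters. Only about $\log\log n/\log R$ tosses take place in $n$ periods, so it has no implications for experiments. This paper does not settle whether such a separation is possible in a small game or on an open set of games.

## Appendix

**Proof of Proposition 4.** As a function of $\sigma$, $\beta a(\sigma,\tau)$ consists of a constant, the linear terms $b\sigma_dF_d(\tau)$, and the term $\beta\tau_\ell\sigma_{z_1}\sigma_{z_2}$. So the equation $\dot u=-u+O(\varepsilon)$ holds for each of the following:

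- the score $u_\ell$;
- the difference between a primed score and its partner;
- every $u_I$ with $|I|\ge2$ and $I\ne\{z_1,z_2\}$.

By Lemma 1(a) these are $O(\varepsilon)$, and likewise for B. In particular, all coefficients involving $\ell$ are $O(\varepsilon)$. So $E_y[\tau_\ell]=O(\varepsilon)$, and the same equation holds for $u_{\{z_1,z_2\}}$. Up to $O(\varepsilon)$, expectations can now be computed as if all decisions were independent.

*The regulator.* The pair $(u,v)=(u_e,v_f)$ satisfies

$$\dot u=-(u-\rho)+b(\tanh v-\tanh\rho')+O(\varepsilon),\qquad\dot v=-(v-\rho')-b(\tanh u-\tanh\rho)+O(\varepsilon).$$

Take the Lyapunov function usual for zero sum interactions,

$$\Lambda=\int_\rho^u(\tanh r-\tanh\rho)\,dr+\int_{\rho'}^v(\tanh r-\tanh\rho')\,dr.$$

On bounded sets it is comparable to the squared distance from $(\rho,\rho')$. The terms in $b$ cancel, leaving

$$\dot\Lambda=-(u-\rho)(\tanh u-\tanh\rho)-(v-\rho')(\tanh v-\tanh\rho')+O(\varepsilon\sqrt\Lambda).$$

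Hence $\Lambda\to0$. Then $\dot\Lambda=-(2+o(1))\Lambda+O(\varepsilon\sqrt\Lambda)$, and Lemma 1(a) gives $\sqrt\Lambda=O(\varepsilon)$. The pair $(v_e,u_f)$ is treated identically. Thus each factor $b\tau_f$ contributes $\rho+O(\varepsilon)$ to an expectation.

*The clock.* Let $u,v\in\mathbb R^3$ be the players' clock scores. They satisfy $\dot u=-u+\Phi(v)+O(\varepsilon)$ and $\dot v=-v+\Phi(u)+O(\varepsilon)$, where

$$\Phi_k(w)=\rho\left(\tfrac{301}{300}-2\tanh^2w_{k+1}\right)\tanh w_k.$$

The largest absolute value $m$ of the six scores satisfies $\dot m\le-m+(1+\theta)\tanh m+O(\varepsilon)$. So $\limsup\tanh^2m\le s_*$. Both vectors therefore end up in the interior of the cube $Q=\{w:\tanh^2w_k\le0.01\text{ for all }k\}$.

On $Q$, the diagonal entries of $D\Phi$ are within $0.03$ of one. Each row and column has at most one other nonzero entry, of size at most $0.04$. Hence $\Phi(w)-w$ has Euclidean Lipschitz constant below $0.1$ on $Q$, and $(u-v)\cdot(\Phi(u)-\Phi(v))\ge0$. It follows that $\frac d{dt}\|u-v\|\le-\|u-v\|+O(\varepsilon)$ in the Euclidean norm. So $u-v=O(\varepsilon)$, which gives (7).

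*The remaining scores.* Take the coins, counters, readers, gift and constant coefficient in that order. At each stage the two players' coefficients satisfy

$$\dot u=-u+\alpha(t)\tanh v+\pi(t)+O(\varepsilon),\qquad\dot v=-v+\alpha(t)\tanh u+\pi(t)+O(\varepsilon).$$

The functions $\alpha$ and $\pi$ are determined by earlier stages, and $\alpha\ge0$ eventually. Again $u-v=O(\varepsilon)$, and (8)–(11) follow. ∎

**Proof of Proposition 5.** *An exact solution.* This step is a simple case of the shadowing argument in Benaïm (1996). Extend $\Phi(w)-w$ from $Q$ to $\mathbb R^3$ by composing it with the nearest point projection. The extension has Lipschitz constant below $0.1$. The exact solution that agrees with $w$ at time $T$ differs from it at $t<T$ by at most

$$C\int_t^\infty e^{0.1(r-t)}\varepsilon(r)\,dr=O(\varepsilon(t)).$$

Let $T\to\infty$ along a subsequence. The limit is an exact solution within $O(\varepsilon)$ of $w$, and it eventually lies in $Q$.

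*The flow in $Q$.* Exact solutions satisfy

$$\dot s_k=s_kG(s_k,s_{k+1}),\qquad G(s,s')=2(1-s)\left[\rho\left(\tfrac{301}{300}-2s'\right)-\psi(s)\right].$$

On $[0,0.01]^2$, the partial derivatives $G_1$ and $G_2$ are within $0.1$ of $-2/3$ and $-4$ respectively. Let $\bar s$ be the mean of the $s_k$ and let $\Delta_k=s_k-\bar s$. Then $\sum\Delta_k\Delta_{k+1}=-\frac12\sum\Delta_k^2$. So, when all $s_k>0$,

$$\frac d{dt}\log\frac{s_1s_2s_3}{\bar s^3}=-\frac1{\bar s}\sum_k\Delta_k\big[G(s_k,s_{k+1})-G(\bar s,\bar s)\big]\le-\frac{2-\frac23-0.2}{\bar s}\sum_k\Delta_k^2. \tag{15}$$

On the face $s_{k+2}=0$, the coordinate $s_{k+1}$ follows an autonomous equation. If it is positive it tends to $s_*$, and then $s_k\to0$. Thus all solutions on the faces converge, as do those on the diagonal $s_1=s_2=s_3$.

The rest points are the origin, the three saddles $s^{(k)}$, and one positive point on the diagonal. In the coordinates $w$, the origin and the saddles have the eigenvalue $\theta>0$. The diagonal point has eigenvalues with real part $\bar s(G_1-G_2/2)>0$. So (7) has finitely many rest points in $Q$, and all are linearly unstable.

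*The clock does not stop.* A bounded solution of a scalar equation $\dot z=F(z)+o(1)$ converges if $F$ is continuous with finitely many zeros. Therefore, if $w(t)$ converges, then by (8)–(11) in turn $L_n$ converges to one of finitely many rest points in $\mathcal M$. The ODE on $\mathcal M$ is block triangular, with the clock as its first block. Each of these rest points is thus linearly unstable for $h$. By Proposition 2, the clock converges with probability zero.

*The cycle.* Almost surely, then, the exact solution lies neither on a face nor on the diagonal. As $G(0,0)>0$, $\bar s$ is bounded away from zero. The ratio in (15) is below one and decreasing, so $\sum\Delta_k^2$ is bounded away from zero. Hence $s_1s_2s_3\to0$.

The limit set is therefore a compact invariant subset of the faces that excludes the origin. By the description of the faces above, the only complete orbits in such a set are the saddles and their one-dimensional unstable manifolds, which lead from $s^{(k)}$ to $s^{(k+1)}$. The solution cannot stay near $s^{(k)}$, where $s_{k+1}$ grows. So it follows this cycle forever.

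Choose a small section transverse to each connecting orbit. Let $t_j$ be the successive crossing times, numbered so that $t_j$ precedes a visit to $s^{(j)}$. Along each residue class of $j$, the path $s(t_j+\cdot)$ converges locally uniformly to the corresponding connecting orbit. On that orbit $s_{j-1},s_j>0$ and $s_{j+1}=0$. Moreover $t_{j+1}-t_j\to\infty$, and the time per passage spent outside any fixed neighbourhoods of the saddles is bounded. This proves (b) and the second claim in (a).

The coordinate $s_{j-1}$ is bounded away from zero at both $t_j$ and $t_{j+2}$. Integrating its logarithmic derivative between these times gives

$$-(2R\theta+o(1))(t_{j+1}-t_j)+(2\theta+o(1))(t_{j+2}-t_{j+1})=O(1).$$

So the ratio of successive phase lengths tends to $R$, and therefore so does $t_{j+1}/t_j$.

Finally, the logarithmic derivative of $s_2s_3$ equals $2\theta$ at $s^{(2)}$, $-2R\theta$ at $s^{(3)}$ and $-2(R-1)\theta$ at $s^{(1)}$. With (b), this gives the bound in (c). By dominated convergence, the integral tends to that of $s_2s_3$ along the orbit from $s^{(2)}$ to $s^{(3)}$, which is positive. ∎

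**Proof of Lemma 2.** *Linearisation.* The forecast is bounded, since each step averages the current state with a bounded vector. Stop the process if $\|L_n-\hat L_n\|$ exceeds $\nu^{-1/3}$. Until then the noise is bounded. By Doob's inequality, with probability tending to one all partial sums of $\gamma_n\xi_{n+1}$ from period $\nu$ have norm at most $\nu^{-1/2}\log\nu$. Since $\sum_{\nu\le n<\nu'}\gamma_n=O(\log\log\nu)$, Gronwall's inequality then gives

$$L_n-\hat L_n=\tilde O(\nu^{-1/2})\qquad(\nu\le n\le\nu'), \tag{16}$$

and no stopping occurs.

For $d\in\mathcal E$, conditioning on the other decisions gives the identity

$$E_y[\tau_dk_d]=E_y\Big[k_d\tanh\Big(\sum_{I\ni d}v_I\tau_{I\setminus d}\Big)\Big].$$

All coefficients $v_I$ appearing here vanish in the forecast. On the event (16), we may therefore remove the $\tanh$ and replace $y_n$ by $\hat x_n$, at a cost of $\tilde O(1/\nu)$. Let $\bar\xi$ be the average of the two players' noise vectors, with coefficients $\bar\xi_I$. Averaging over the players,

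$$\bar u_{d,n+1}=\big(1+\gamma_n(\hat\alpha_n-1)\big)\bar u_{d,n}+\gamma_n\Big(\sum_I\hat\alpha_{I,n}\bar u_{I,n}+\bar\xi_{d,n+1}+\tilde O(1/\nu)\Big). \tag{17}$$

The sum is over $I\ni d$ with $|I|\ge2$, and $\hat\alpha_{I,n}=bE_{\hat x_n}[k_d\tau_{I\setminus d}]$.

When $d$ is a coin, $\hat\alpha_{I,n}=0$ if $I$ contains the other coin, which is fair and independent in the forecast. So $I=\{z_1,z_2\}$ never contributes. Every $I$ that does contribute satisfies exactly

$$n\bar u_{I,n}=\nu\bar u_{I,\nu}+\sum_{\nu\le m<n}\bar\xi_{I,m+1}.$$

Both $\Pi_n$ and $1/\Pi_n$ are $\tilde O(1)$. Solving (17) gives $\bar u_{d,\nu'}/\Pi_{\nu'}=Y_d+W_d+\tilde O(1/\nu)$, where

$$Y_d=\bar u_{d,\nu}+\sum_{\nu\le n<\nu'}\frac{\gamma_n\nu}{n\Pi_{n+1}}\sum_I\hat\alpha_{I,n}\bar u_{I,\nu},\qquad W_d=\sum_{\nu\le m<\nu'}\langle\sigma_d\phi_m,\bar\xi_{m+1}\rangle,$$

$$\phi_m=\frac{\gamma_m}{\Pi_{m+1}}+\sum_I\Big(\sum_{m<n<\nu'}\frac{\gamma_n\hat\alpha_{I,n}}{n\Pi_{n+1}}\Big)\sigma_{I\setminus d}.$$

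This proves the bound on $Y_d$ in (13). The function $\phi_m$ is nonrandom and of size $\tilde O(1/\nu)$. It does not involve the decisions in $\mathcal E$, and it is the same for the two coins. Its uniform mean is $\mu_m=\gamma_m/\Pi_{m+1}$.

*Covariances.* Let $\eta_d$ be the $m$th term of $W_d$, computed as if the state were $\hat L_m$. Then $\sigma$ and $\tau$ are independent draws from the product measure $\hat x_m$, under which $\ell$ and the decisions in $\mathcal E$ are fair. Define $\Sigma_d^2$ as the sum over $m$ of $E\eta_d^2$.

Under (H),

$$\eta_d=\tfrac12b\mu_m\big(\tau_dk_d(\tau)+\sigma_dk_d(\sigma)\big).$$

Since $|k_d|\ge0.03$, the variance is at least $c\mu_m^2$. For the coins, $E[\eta_{z_1}\eta_{z_2}]=0$.

Under (P), put $Z=\beta\phi_m/(2N\hat x_m)$. This function does not involve the decisions in $\mathcal E$, and

$$\eta_d=\sigma_dZ(\sigma)a(\sigma,\tau)+\tau_dZ(\tau)a(\tau,\sigma).$$

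No centring is needed, because this expression has the same mean as its counterpart under (H), namely zero.

Let $\eta_d^0$ be the same expression with $a_0$ in place of $a$. Reversing all of A's decisions in $\mathcal E$ preserves the distribution. It changes the sign of the first summand of $\eta^0_d$ and leaves the second unchanged. So products of a first and a second summand have mean zero. Also,

$$E[a_0(\sigma,\tau)^2\mid\sigma]=M+(\kappa+\sigma_{z_1}\sigma_{z_2})^2,\qquad M=E(4+\tau_g)^2\in[9,25].$$

Thus $E(\eta^0_d)^2\ge18EZ^2$, and $EZ^2\ge\beta^2\mu_m^2/4$ by the Cauchy–Schwarz inequality. For the coins,

$$E(\eta^0_{z_i})^2=2(M+\kappa^2+1)EZ^2,\qquad E[\eta^0_{z_1}\eta^0_{z_2}]=4\kappa EZ^2.$$

The ratio of covariance to variance is zero if $\kappa=0$ and lies in $[2/27,2/11]$ if $\kappa=1$. The same is true after summing over $m$.

In $L^2$ norm,

$$\|\eta_d-\eta_d^0\|\le2.2\times10^{-4}\|Z\|\le10^{-4}\|\eta_d^0\|.$$

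So restoring $a$ changes each variance and covariance by at most $3\times10^{-4}\|\eta^0_d\|^2$. It changes the correlation computed from the summed moments by less than $0.001$. This gives the stated bounds on the correlation.

Under both rules, $\Sigma_d^2\ge c\sum\mu_m^2\ge c'\sum\omega_m^2/m$. By (12), $\omega_m$ varies by a bounded factor on $[n,2n]$. This proves the bound on $\Sigma_d$ in (13). In particular, $\Sigma_d\ge c\nu^{-1/2}$.

*Normality.* For the stopped process, each term of $W_d$ is $\tilde O(1/\nu)=o(\Sigma_d)$. The covariance of the noise is a smooth function of the state. So, on the event (16), the summed conditional covariances differ from those just computed by $\tilde O(\nu^{-3/2})=o(\Sigma_d^2)$.

Now use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). If the increments of a martingale array are bounded by constants tending to zero, and the summed conditional variances converge in probability to a constant, then the sums converge in law to a centred normal variable with that variance. Apply this to linear combinations of the $W_d/\Sigma_d$, along a subsequence on which the correlation converges. As $G_d-W_d/\Sigma_d\to0$ in probability, the lemma follows. ∎
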